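\documentclass[12pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}

\title{Simultaneous Bands for Extreme Order Statistics\\ That Are Valid at Every Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diagnostics for extreme value regression models must often compare many small samples of unequal size. The standardised tail plot of Mackay, Richards and Jonathan does this by judging the centred exponential order statistics of all the samples against one set of bounds. It is justified by a limit theorem for a single fixed rank. We strengthen that theorem to an inequality which holds for all ranks jointly and for every sample size. Let an arbitrary interval be assigned to each rank. If the limiting log-gamma process stays within these intervals with probability at least $1-1/e$, then the corresponding probability for a sample of size $n$ is non-increasing in $n$ and converges to the limiting value. The constant $1-1/e$ is best possible. We also find the best constant when the upper limits begin at any given rank; it falls to $1/2$ when there are none. Consequently, at any significance level up to $1/e$, a simultaneous band is valid for all sample sizes if and only if it is valid in the limit. The proof reduces an arbitrary two-sided band to a one-sided bound on a single order statistic of fractional rank.
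\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction} \label{sec:intro}
Extreme value regression models describe how the upper tail of a response changes with covariates. A model of this kind can agree with the pooled data and still fit badly in part of the covariate domain. It is therefore natural to divide the domain into regions and to check each of them. There may be hundreds of regions, and some will contain only a handful of extreme observations.

\citet{mackay2026} proposed the \textit{standardised tail plot} for this task. The observations in a region are transformed to the exponential scale using the fitted model, and the difference between the expected and observed order statistics is plotted against rank. Their main theorem and its corollary show that, at a fixed rank, this difference has a log-gamma limit as the sample size grows. The trajectories for all regions can then be drawn on one set of axes, along with quantiles of the limit. They also noted, from a plot for four sample sizes, that the exact 95\% intervals fall inside the asymptotic ones.

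The limit theorem does not control the error rate of the plot. The regional samples are small, the ranks shown run all the way up to the sample size, and a reader will react to an excursion at any rank in any region. What is needed is a bound on the probability that an entire trajectory leaves a band, holding at each sample size.

In this work, we show that the limit process itself supplies such a bound, with no error term and no multiplicative constant. For every band whose limiting coverage is at least $1-1/e\approx0.632$, the simultaneous coverage decreases to its limit as the sample size increases. The band may be two-sided and asymmetric, and nothing is assumed about its shape. We also show that the coverage of every band converges, whatever its level, which extends the limit theorem from one rank to the whole trajectory.

Section~\ref{sec:existing} sets out the notation and reviews earlier approximations and inequalities. Section~\ref{sec:main} states the main theorem and the two propositions on which it rests. Section~\ref{sec:diagnostics} derives finite-sample guarantees for diagnostics, and Section~\ref{sec:examples} gives exact examples and counterexamples. Section~\ref{sec:conclusion} concludes. The proofs are collected in Appendix~\ref{app:proofs}.

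%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Existing results} \label{sec:existing}
\subsection{Approximations for extreme order statistics}
Under a correct model, the exceedance probabilities of $n$ independent hold-out observations are iid $\mathrm U(0,1)$. Denote their order statistics by $Q_{1,n}\le\cdots\le Q_{n,n}$. The exponential order statistic $Z_{k,n}=-\log Q_{k,n}$ has mean $H_n-H_{k-1}$, where $H_n=\sum_{j=1}^n 1/j$ and $H_0=0$. With $\gamma$ denoting Euler's constant, put
\begin{equation*}
 s_n=\exp(H_n-\gamma)=n+\tfrac12+O(1/n),\qquad \mu_k=\gamma-H_{k-1}.
\end{equation*}
The standardised tail plot displays the \textit{exponential residuals}
\begin{equation} \label{eq:D}
 D_{k,n}=\E[Z_{k,n}]-Z_{k,n}=\log(s_nQ_{k,n})+\mu_k,\qquad k=1,\dots,n.
\end{equation}
Let $A_k=E_1+\cdots+E_k$, where the $E_j$ are iid $\mathrm{Exp}(1)$, and define the limit process by $D_{k,\infty}=\log A_k+\mu_k$, $k\ge1$.

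Theorem 3.1 of \citet{mackay2026} states that $nQ_{k,n}\to A_k$ in distribution for fixed $k$, and its corollary states that $D_{k,n}\to D_{k,\infty}$. As they point out, these facts belong to classical extreme value theory \citep{weissman1978,leadbetter1983}. Joint convergence of finitely many ranks follows from the standard representation
\begin{equation} \label{eq:rep}
 (Q_{1,n},\dots,Q_{n,n})\overset{d}{=}(A_1,\dots,A_n)/A_{n+1},
\end{equation}
in which the right-hand side is independent of $A_{n+1}$. The rate is also known: the total variation distance between the laws of $(nQ_{k,n})_{k\le K}$ and $(A_k)_{k\le K}$ is $O(K/n)$. See \citet[Ch.~5]{reiss1989} and \citet{diaconis1987}.

\subsection{Challenges for simultaneous bands} \label{sec:challenges}
Approximations of this type leave two difficulties.
\begin{enumerate}[label=(\alph*)]
\item They cannot cover all ranks. The variable $D_{n,n}$ fluctuates on the scale $1/n$ and $D_{n,\infty}$ on the scale $1/\sqrt n$, so the total variation distance between the full trajectories tends to one.
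\item Their errors are additive, whereas the relevant probabilities are small. The first application in \citet{mackay2026} has 360 regions, which may contain as few as about 20 threshold exceedances. An overall level of 5\% corresponds to about $1.4\times10^{-4}$ per region, far below an error of order $1/n$.
\end{enumerate}

\subsection{Finite-sample inequalities} \label{sec:inequalities}
For a single rank, the closest earlier result is due to \citet{anderson1967}, who built on \citet{hoeffding1956}. They showed that the binomial tail probability $\Pr(nQ_{k,n}\le y)$ is non-decreasing in $n$ when $y\le k-1$, and non-increasing when $y\ge k$. \citet{pinelis2020} gives further monotonicity properties of the Poisson approximation. These results do not concern several ranks jointly. Moreover, with the factor $n$, an asymptotic lower limit at rank one is never conservative (Section~\ref{sec:counter}).

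For all ranks jointly, inequalities are known for boundaries of particular shapes. \citet{daniels1945} showed that
\begin{equation} \label{eq:daniels}
 \Pr(nQ_{k,n}\ge\beta k\text{ for all }k\le n)=1-\beta,\qquad 0\le\beta\le1.
\end{equation}
Other linear boundaries are treated by \citet{massart1990} and \citet{katsevich2020}, and a boundary of iterated-logarithm type by \citet{meah2024}. Bands such as those of \citet{dumbgen2023} are calibrated separately for each $n$, so they do not give a common reference for samples of different sizes.

There is also a Gaussian counterpart to our question. By \eqref{eq:rep}, the first $n$ coordinates of the limit process are distributed as the residuals $D_{k,n}$ plus a common independent term with mean zero. For centred Gaussian vectors, independent noise cannot increase the probability of a symmetric convex set \citep{anderson1955}. \citet{fogarty2026} used the inequality of \citet{ehrhard1983} to obtain the same conclusion for every closed convex set, provided that the noise is symmetric and the set has probability at least $1/2$ after it is added. Our theorem has a similar form. However, the residuals are not Gaussian, the noise is skewed, and the statement for general convex sets is false in our setting (Section~\ref{sec:counter}).

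%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Coverage of simultaneous bands} \label{sec:main}
\subsection{Outline}
A \textit{band} is any sequence of intervals $I_1,I_2,\ldots\subseteq\RR$. Unbounded intervals are allowed, so a rank may have two limits, one limit or none. The \textit{coverage} at sample size $n$ and the \textit{limiting coverage} are
\begin{equation*}
 C_n=\Pr(D_{k,n}\in I_k\text{ for all }k\le n),\qquad
 C_\infty=\Pr(D_{k,\infty}\in I_k\text{ for all }k\ge1).
\end{equation*}
Let $r$ be the first rank at which $I_k$ is bounded above, with $r=\infty$ if there is no such rank.

Section~\ref{sec:theorem} compares $C_n$ with $C_\infty$. The comparison is proved by reducing the band to a single rank (Section~\ref{sec:reduction}) and then solving the single-rank problem (Section~\ref{sec:single}). The rank produced by the reduction need not be an integer. For real $a>0$, we therefore let $A_a$ denote a gamma variable with shape $a$ and unit scale and, when $a<n+1$, we let $Q_{a,n}$ denote a $\mathrm{Beta}(a,n+1-a)$ variable.

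\subsection{Monotone convergence of the coverage} \label{sec:theorem}
Define
\begin{equation*}
 \theta_a=\Pr(A_a\le a),\qquad \theta_\infty=\tfrac12 .
\end{equation*}
These constants decrease to $1/2$ as $a$ increases (Lemma~\ref{lem:theta}). For example, $\theta_1=1-1/e$, $\theta_2\approx0.594$ and $\theta_{10}\approx0.542$.

\begin{theorem} \label{thm:main}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item For every band with $C_\infty\ge\theta_r$, and in particular for every band with $C_\infty\ge1-1/e$,
\begin{equation*}
 C_1\ge C_2\ge C_3\ge\cdots\ge C_\infty .
\end{equation*}
\item For every band, $C_n\to C_\infty$ as $n\to\infty$.
\item The thresholds in (a) are best possible. For each $r\in\{1,2,\dots,\infty\}$ and each $\theta<\theta_r$, there is a band with this value of $r$ such that $C_\infty>\theta$ and $C_n<C_\infty$ for some $n$.
\end{enumerate}
\end{theorem}

The limit theorem of \citet{mackay2026} is the case of part (b) in which only one rank is constrained. Parts (a) and (b) immediately identify all the bands that can be used without reference to the sample size.

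\begin{corollary} \label{cor:iff}
Let $0\le\alpha\le1/e$. A band satisfies $C_n\ge1-\alpha$ for every $n\ge1$ if and only if $C_\infty\ge1-\alpha$.
\end{corollary}

This removes both difficulties of Section~\ref{sec:challenges}, since every rank is included and $\alpha$ may be arbitrarily small. Theorem~\ref{thm:main} is deduced in Appendix~\ref{app:main} from the next two propositions.

\subsection{Reduction to one fractional rank} \label{sec:reduction}
It is convenient to undo the logarithm in \eqref{eq:D}. Define the intervals $J_k=\{t>0:\log t+\mu_k\in I_k\}$ and the functions
\begin{equation*}
 G_n(t)=\Pr(tQ_{k,n}\in J_k\text{ for all }k\le n),\qquad t>0.
\end{equation*}
Then $C_n=G_n(s_n)$ and $C_\infty=\Pr(A_k\in J_k\text{ for all }k)$.

\begin{proposition}[Reduction to one rank] \label{prop:reduction}
Fix a band, an integer $n\ge1$ and $t_0>0$. There exist $a\in[1,n]$, $c\in[0,1]$ and an interval $L$ such that
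\begin{align}
 G_n(t_0)&=c\Pr(t_0Q_{a,n}\in L), \label{eq:touch}\\
 G_N(t)&\le c\Pr(tQ_{a,N}\in L)\qquad\text{for all }N\ge n\text{ and }t>0, \label{eq:major}\\
 C_\infty&\le c\Pr(A_a\in L). \label{eq:majorlimit}
\end{align}
Either $L=(y,\infty)$ with $y\ge0$, or $L=(0,y]$ with $y>0$ and $a\ge r$.
\end{proposition}

Thus, up to the factor $c$, a one-sided bound at one rank has the same coverage as the band at size $n$, and at least as much coverage at every larger size. It plays the part that a supporting half-space plays in Gaussian arguments based on Ehrhard's inequality. The proof, in Appendices~\ref{app:prelim} and~\ref{app:reduction}, counts sign changes in the manner of the theory of total positivity \citep{karlin1968}.

\subsection{Comparison at one rank} \label{sec:single}
The reduction holds for any scaling of the order statistics. The particular factor $s_n$, which comes from centring the residuals exactly, enters through the following result.

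\begin{proposition}[Consecutive sample sizes] \label{prop:single}
For an integer $n\ge1$ and real numbers $a\in[1,n]$ and $y>0$, let
\begin{equation*}
 \Delta_n=\Pr(s_nQ_{a,n}\le y)-\Pr(s_{n+1}Q_{a,n+1}\le y).
\end{equation*}
\begin{enumerate}[label=(\alph*),noitemsep]
\item If $y\ge a$, then $\Delta_n\ge0$.
\item If $y$ is at most the median of $A_a$, then $\Delta_n<0$.
\item If $y<a$, then $\Delta_n<0$ for all sufficiently large $n$.
\end{enumerate}
\end{proposition}

The inequalities of \citet{anderson1967} leave out the interval $(k-1,k)$. Here only the shorter interval between the median and the mean of $A_a$ is left out by (a) and (b), and so lower limits at rank one are covered. The proof is in Appendix~\ref{app:single}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Finite-sample guarantees for diagnostics} \label{sec:diagnostics}
\subsection{Pointwise bounds}
Let $d_{k,\alpha}$ be the $\alpha$-quantile of $D_{k,\infty}$. Apply Theorem~\ref{thm:main}(a) to the bands whose only constraint is $I_k=[d_{k,\alpha},\infty)$ or $I_k=(-\infty,d_{k,\alpha}]$. For all $n\ge k$, this gives
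\begin{equation*}
 \Pr(D_{k,n}<d_{k,\alpha})\le\alpha\quad\text{if }\alpha\le\tfrac12,\qquad
 \Pr(D_{k,n}>d_{k,\alpha})\le1-\alpha\quad\text{if }\alpha\ge\theta_k .
\end{equation*}
These ranges include every quantile curve in the standardised tail plots of \citet{mackay2026}. In particular, the containment of intervals that they observed holds for every rank and sample size.

\subsection{Summary statistics for a trajectory}
Let $\varphi_k:\RR\to\RR$ be quasi-convex, meaning that its sublevel sets are intervals. Define
\begin{equation*}
 M_n=\max_{k\le n}\varphi_k(D_{k,n}),\qquad M_\infty=\sup_{k\ge1}\varphi_k(D_{k,\infty}).
\end{equation*}

\begin{proposition}[Maximum-type statistics] \label{prop:max}
For every $x\in\RR$, $\Pr(M_n>x)\to\Pr(M_\infty>x)$. If the limit is at most $1/e$, then $\Pr(M_n>x)$ is non-decreasing in $n$.
\end{proposition}

One table of asymptotic critical values is therefore valid for all sample sizes. An example is $\varphi_k(x)=|x|\sqrt{k/\log\log(k+15)}$, for which $M_\infty$ is almost surely finite by the law of the iterated logarithm.

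Because $(A_k)$ is a random walk, boundaries from sequential analysis \citep[e.g.,][]{howard2021} also transfer to finite samples. The mixture martingales of \citet{robbins1970} give bands that need no simulation. For a probability measure $\pi$ on $(0,\infty)$, put
\begin{equation*}
 W_k(t)=\int\lambda^ke^{-(\lambda-1)t}\,\pi(\mathrm d\lambda),\qquad t>0.
\end{equation*}
If $\pi$ is exponential with rate $\rho$, then $W_k(t)=\rho\,k!\,e^t/(t+\rho)^{k+1}$.

\begin{proposition}[Explicit bands] \label{prop:mixture}
For every $n\ge1$ and $0<\alpha\le1/e$,
\begin{equation*}
 \Pr\Big(\max_{k\le n}W_k(s_nQ_{k,n})\ge1/\alpha\Big)\le\alpha .
\end{equation*}
\end{proposition}

\subsection{Plots with many regions}
Suppose that, given the covariates, the hold-out responses are independent and follow the continuous conditional distributions of the fitted model. Let the sample be divided into $B$ regions by a rule that uses only the covariates.

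\begin{proposition}[Regional error control] \label{prop:regions}
Let a band have $C_\infty\ge1-\alpha$, where $\alpha\le1/e$. Whatever the regional sample sizes, the number of trajectories that leave the band is stochastically no larger than a $\mathrm{Bin}(B,\alpha)$ variable.
\end{proposition}

For $\alpha_0\le1/e$, the choice $\alpha=1-(1-\alpha_0)^{1/B}$ thus gives a single band containing the entire plot with probability at least $1-\alpha_0$. The three propositions of this section are proved in Appendix~\ref{app:diagnostics}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Examples} \label{sec:examples}
\subsection{Bands with closed-form coverage}
Table~\ref{tab:coverage} lists four bands, described by their intervals $J_k$. The first is the pointwise 95\% interval at rank one. The second constrains every rank, and has $C_n=1-0.05\,n/s_n$ by \eqref{eq:daniels}. The third lies exactly on the threshold $\theta_1$. The fourth lies a little below it, and its coverage is neither monotone nor conservative. The entries for rank one follow from $\Pr(s_nQ_{1,n}>y)=\{\max(0,1-y/s_n)\}^n$.

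\begin{table}[ht]
\centering
\begin{tabular}{lccccc}
\hline
Constraints & $C_1$ & $C_2$ & $C_5$ & $C_{10}$ & $C_\infty$\\
\hline
$J_1=[-\log0.975,\,-\log0.025]$ & 0.9834 & 0.9800 & 0.9733 & 0.9629 & 0.9500\\
$J_k=[0.05k,\infty)$ for all $k$ & 0.9672 & 0.9603 & 0.9546 & 0.9524 & 0.9500\\
$J_1=(0,1]$ & 0.6552 & 0.6369 & 0.6328 & 0.6323 & 0.6321\\
$J_1=(0,0.9]$ & 0.5897 & 0.5874 & 0.5902 & 0.5917 & 0.5934\\
\hline
\end{tabular}
\caption{Coverage of four bands. Ranks that are not mentioned are unconstrained.}
\label{tab:coverage}
\end{table}

\subsection{Two extensions that fail} \label{sec:counter}
The factor $s_n$ cannot be replaced by $n$. Indeed, $\Pr(nQ_{1,n}\ge y)=(1-y/n)^n<e^{-y}=\Pr(A_1\ge y)$ for $0<y<1$ and all $n$. With that scaling, the comparison fails at coverage arbitrarily close to one.

Bands cannot be replaced by general convex sets either. Fix $p\in(0,1)$ and consider the half-plane $\{x_1-x_2+\varepsilon x_2\le1+\log p\}$. For both $n=2$ and $n=\infty$, the difference $D_{1,n}-D_{2,n}$ is distributed as $1-E_1$ and is independent of $D_{2,n}$. Since $D_{2,n}$ has mean zero and exponentially decaying tails, the probability that $(D_{1,n},D_{2,n})$ lies in the half-plane is
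\begin{equation*}
 \E\big[\min\{1,p\,e^{-\varepsilon D_{2,n}}\}\big]=p+\tfrac12p\,\varepsilon^2\Var(D_{2,n})+o(\varepsilon^2),\qquad\varepsilon\to0 .
\end{equation*}
The variance is $1/4$ for $n=2$ and $\pi^2/6-1>1/4$ for $n=\infty$. For small $\varepsilon>0$, the limit therefore overstates the finite-sample probability, however close $p$ is to one.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions} \label{sec:conclusion}
For simultaneous bands on exponential residuals, the infinite sample is the least favourable case at every significance level up to $1/e$, and this range cannot be enlarged. A band calibrated once on the limit process is therefore valid for all regions of a standardised tail plot, including those with very few observations.

The guarantee does not say that the band is tight in every region. At ranks close to the sample size, the residuals vary much less than their limits, so a common band will have little power there. The guarantee also relies on a hold-out sample that is independent of the fitted model. Dependent observations and in-sample residuals are not covered.

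%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix
\section{Proofs} \label{app:proofs}
We use two standard identities, in each of which the factors on the left are independent:
\begin{equation} \label{eq:algebra}
 Q_{a,k-1}\,Q_{k,k}\overset{d}{=}Q_{a,k}\quad(0<a<k),\qquad
 Q_{a,k}\,A_{k+1}\overset{d}{=}A_a\quad(0<a<k+1).
\end{equation}
Since $s_N/A_{N+1}\to1$ in probability, the second identity shows that $s_NQ_{a,N}\to A_a$ in distribution.

\subsection{Proof of Theorem \ref{thm:main}} \label{app:main}
The following fact is known \citep{teicher1955,chojnacki2008}, but a short proof is available.

\begin{lemma} \label{lem:theta}
The function $a\mapsto\theta_a$ is non-increasing on $(0,\infty)$ and tends to $1/2$ as $a\to\infty$.
\end{lemma}
\begin{proof}
The density of $\log(A_a/a)$ is proportional to $e^{-a\eta(x)}$, where $\eta(x)=e^x-1-x$. For $z>0$, let $x_-(z)<0<x_+(z)$ be the solutions of $\eta(x)=z$. Then $x_\pm'=1/(e^{x_\pm}-1)$. Also $x_+<|x_-|$, because $\eta(x)>\eta(-x)$ for $x>0$. Changing variable on each half-line gives
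\begin{equation*}
 \frac{\theta_a}{1-\theta_a}=\frac{\int_0^\infty w(z)e^{-az}x_+'(z)\dd z}{\int_0^\infty e^{-az}x_+'(z)\dd z},
 \qquad w=\frac{e^{x_+}-1}{1-e^{x_-}} .
\end{equation*}
The function $w$ is increasing, since
\begin{equation*}
 (\log w)'=\frac{1}{4\sinh^2(x_+/2)}-\frac{1}{4\sinh^2(x_-/2)}>0 .
\end{equation*}
The distributions with densities proportional to $e^{-az}x_+'(z)$ have monotone likelihood ratios and decrease stochastically in $a$. Hence $\theta_a$ is non-increasing. Its limit is $1/2$ by the central limit theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(a) Fix $n$, and take $a$, $c$ and $L$ from Proposition~\ref{prop:reduction} with $t_0=s_n$. By \eqref{eq:majorlimit}, $\Pr(A_a\in L)\ge C_\infty\ge\theta_r$. We claim that $p_N=\Pr(s_NQ_{a,N}\in L)$ is non-increasing for $N\ge n$.

If $L=(0,y]$, then $a\ge r$, so $\Pr(A_a\le y)\ge\theta_r\ge\theta_a$ by Lemma~\ref{lem:theta}. Hence $y\ge a$, and Proposition~\ref{prop:single}(a) gives the claim. If $L=(y,\infty)$ with $y>0$, then $\Pr(A_a>y)\ge\theta_r\ge1/2$. Hence $y$ is at most the median of $A_a$, and Proposition~\ref{prop:single}(b) gives the claim. If $L=(0,\infty)$, then $p_N=1$ for all $N$.

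Since $p_N\to\Pr(A_a\in L)$, relations \eqref{eq:touch}--\eqref{eq:majorlimit} yield
\begin{equation*}
 C_{n+1}\le c\,p_{n+1}\le c\,p_n=C_n,\qquad C_\infty\le c\Pr(A_a\in L)\le c\,p_n=C_n .
\end{equation*}
Finally, $\theta_r\le\theta_1=1-1/e$ for every $r$.

(b) For $K\ge1$, let $C_n^{\le K}$ and $C_n^{>K}$ be the coverages of the bands that keep only the constraints at ranks $k\le K$ and $k>K$, respectively. By \eqref{eq:rep}, $(s_nQ_{k,n})_{k\le K}$ converges in distribution to $(A_k)_{k\le K}$, which has a density. Hence $C_n^{\le K}\to C_\infty^{\le K}$. As $C_n\le C_n^{\le K}$ and $C_\infty^{\le K}\downarrow C_\infty$ when $K\to\infty$, we get $\limsup_nC_n\le C_\infty$. This settles the case $C_\infty=0$.

Suppose that $C_\infty>0$. The event that $A_k\in J_k$ for all sufficiently large $k$ has positive probability and is invariant under finite permutations of $E_1,E_2,\ldots$. By the zero--one law of \citet{hewitt1955}, it has probability one. Thus $C_\infty^{>K}\uparrow1$. For large $K$, part (a) gives $C_n^{>K}\ge C_\infty^{>K}$ for every $n$, and so
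\begin{equation*}
 C_n\ge C_n^{\le K}-(1-C_n^{>K})\ge C_n^{\le K}-(1-C_\infty^{>K}).
\end{equation*}
Letting $n\to\infty$ and then $K\to\infty$ gives $\liminf_nC_n\ge C_\infty$.

(c) For $r<\infty$, impose only the constraint $J_r=(0,y]$, where $y<r$ is chosen so that $C_\infty=\Pr(A_r\le y)>\theta$. By Proposition~\ref{prop:single}(c), $C_n$ is eventually strictly increasing. It converges to $C_\infty$, so $C_n<C_\infty$ for all large $n$.

For $r=\infty$, fix $n$ and impose only the constraint $J_n=[s_n,\infty)$. Then $C_n=0$ and $C_\infty=\Pr(A_n\ge s_n)>0$. Since $s_n-n$ is bounded, this probability tends to $1/2$ as $n\to\infty$, and so exceeds $\theta$ for large $n$.
\end{proof}

\subsection{Preliminaries for Proposition \ref{prop:reduction}} \label{app:prelim}
For a function $f$ on $(0,\infty)$ that is integrable on bounded intervals, define
\begin{equation*}
 (T_kf)(t)=\E[f(tQ_{k,k})]=\frac{k}{t^k}\int_0^t v^{k-1}f(v)\dd v .
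\end{equation*}
The operator $T_k$ is linear, preserves order and fixes constants. Given $Q_{k,k}$, the other $k-1$ observations are iid uniform on $(0,Q_{k,k})$. Therefore
\begin{equation} \label{eq:recursion}
 G_k=T_k(\one_{J_k}G_{k-1}),\qquad G_0=1 .
\end{equation}
For $k<r$, none of $J_1,\dots,J_k$ is bounded above, so $G_k$ is non-decreasing.

We say that $f$ \textit{has pattern} $(-,+,-)$ if $(0,\infty)$ splits into three consecutive intervals on which $f\le0$, $f\ge0$ and $f\le0$, respectively. Here and below, intervals may be empty.

\begin{lemma}[Sign patterns] \label{lem:sign}
\leavevmode
\begin{enumerate}[label=(\alph*),noitemsep]
\item If $f$ has pattern $(-,+,-)$, then $\{T_kf>0\}$ is an interval.
\item If $\phi\ge0$, and both $J$ and $\{g>\phi\}$ are intervals, then $\one_Jg-\phi$ has pattern $(-,+,-)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The function $T_kf$ has the sign of $V(t)=\int_0^tv^{k-1}f(v)\dd v$. On the first of the three intervals, $V\le0$. It is non-decreasing on the second and non-increasing on the third. Hence $\{V>0\}$ is an interval.

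(b) Since $\phi\ge0$, the function $\one_Jg-\phi$ is positive exactly on the interval $J\cap\{g>\phi\}$.
\end{proof}

For real $a\ge1$ and $y>0$, and integers $k\ge\lfloor a\rfloor$, put
\begin{equation*}
 \Psi_k^{a,y}(t)=\Pr(tQ_{a,k}\le y).
\end{equation*}
The first identity in \eqref{eq:algebra} gives
\begin{equation} \label{eq:harmonic}
 \Psi_k^{a,y}=T_k\Psi_{k-1}^{a,y},\qquad k>\lfloor a\rfloor .
\end{equation}

\begin{lemma}[Comparison functions] \label{lem:comparison}
Let $a\in[1,n]$, $y>0$ and $c\in[0,1]$. The set $\{G_n>\Psi\}$ is an interval for each of the following functions $\Psi$:
\begin{enumerate}[label=(\roman*),noitemsep]
\item $\Psi_n^{a,y}$ and $1-\Psi_n^{a,y}$;
\item $c(1-\Psi_n^{1,y})$ and the constant $c$;
\item $c\Psi_n^{r,y}$, provided that $r\le n$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take $j=\lfloor a\rfloor$ in case (i), $j=1$ in case (ii) and $j=r$ in case (iii). For $j\le k\le n$, let $\Psi_k$ be the function obtained from $\Psi$ by replacing $n$ with $k$. These functions are non-negative, and $\Psi_k=T_k\Psi_{k-1}$ for $k>j$ by \eqref{eq:harmonic}. By \eqref{eq:recursion},
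\begin{equation*}
 G_k-\Psi_k=T_k(\one_{J_k}G_{k-1}-\Psi_{k-1}),\qquad j<k\le n .
\end{equation*}
Lemma~\ref{lem:sign} then shows that $\{G_k>\Psi_k\}$ is an interval whenever $\{G_{k-1}>\Psi_{k-1}\}$ is. To start the induction at $k=j$, it suffices by Lemma~\ref{lem:sign}(a) to find $\phi$ such that $T_j\phi=\Psi_j$ and $g-\phi$ has pattern $(-,+,-)$, where $g=\one_{J_j}G_{j-1}$.

In case (ii), take $\phi=c\one_{(y,\infty)}$ or $\phi=c$. In case (iii), take $\phi=c\one_{(0,y]}$. In both cases $T_j\phi=\Psi_j$ and $\phi\ge0$. Moreover $G_{j-1}-\phi$ is monotone, because $G_0=1$ and $G_{r-1}$ is non-decreasing. Hence Lemma~\ref{lem:sign}(b) applies.

In case (i), let $f$ be the density of $Q_{a,j}\sim\mathrm{Beta}(a,b)$, where $b=j+1-a\in(0,1]$. Define $\phi_0(t)=1$ for $t\le y$, and
\begin{equation*}
 \phi_0(t)=\int_0^uf(v)\dd v-\frac{uf(u)}{j},\qquad u=y/t,\quad t>y .
\end{equation*}
The function $t^j\Psi_j^{a,y}(t)$ is absolutely continuous on bounded intervals, tends to zero as $t\to0$, and has derivative $jt^{j-1}\phi_0(t)$ for $t\ne y$. Hence $T_j\phi_0=\Psi_j^{a,y}$ and $T_j(1-\phi_0)=1-\Psi_j^{a,y}$. Since $b\le1$, we have $f(v)\le f(u)(v/u)^{a-1}$ for $v\le u<1$, and so
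\begin{equation*}
 \int_0^uf(v)\dd v\le\frac{uf(u)}{a}\le\frac{uf(u)}{j}.
\end{equation*}
Thus $\phi_0\le0$ on $(y,\infty)$. As $0\le g\le1$, the function $g-\phi_0$ is non-positive on $(0,y]$ and non-negative on $(y,\infty)$. The function $g-(1-\phi_0)$ is non-negative on $(0,y]$ and non-positive on $(y,\infty)$. Both have pattern $(-,+,-)$, as required.
\end{proof}

\subsection{Proof of Proposition \ref{prop:reduction}} \label{app:reduction}
\begin{proof}
Put $p=G_n(t_0)$. It is enough to find $a$, $c$ and $L$ of the permitted form such that $\Psi(t)=c\Pr(tQ_{a,n}\in L)$ satisfies
\begin{equation} \label{eq:goal}
 \Psi(t_0)=p,\qquad G_n\le\Psi\ \text{ on }(0,\infty).
\end{equation}
Indeed, \eqref{eq:recursion} then gives $G_N\le T_N\cdots T_{n+1}G_n\le T_N\cdots T_{n+1}\Psi$ for $N>n$, which is \eqref{eq:major} by \eqref{eq:harmonic}. Also, by \eqref{eq:rep} and \eqref{eq:algebra},
\begin{equation*}
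 C_\infty\le\Pr(A_k\in J_k\text{ for all }k\le n)=\E[G_n(A_{n+1})]\le\E[\Psi(A_{n+1})]=c\Pr(A_a\in L).
\end{equation*}

We have $G_n=T_ng$ with $0\le g\le1$, so both $t^nG_n(t)$ and $t^n\{1-G_n(t)\}$ are non-decreasing. Consequently,
\begin{align}
 G_n(t)&\le\min\{1,\,p(t_0/t)^n\}, && t\le t_0, \label{eq:left}\\
 G_n(t)&\le1-(1-p)(t_0/t)^n, && t\ge t_0. \label{eq:right}
\end{align}
Note also that $\Psi_n^{n,y}(t)=\min\{1,(y/t)^n\}$. If $p=0$, these bounds show that $\Psi=1-\Psi_n^{n,t_0}$ satisfies \eqref{eq:goal}. If $p=1$, we take $\Psi=1$; constants correspond to $L=(0,\infty)$.

Now let $0<p<1$. Write $y_a$ and $\bar y_a$ for the $p$-quantile and the $(1-p)$-quantile of $t_0Q_{a,n}$, which are continuous in $a$. When $r\le n$, form a path of functions by passing through the following stages in order:
\begin{enumerate}[noitemsep]
\item $\Psi_n^{a,y_a}$, with $a$ decreasing from $n$ to $r$;
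\item $p\,\Psi_n^{r,y}/\Psi_n^{r,y}(t_0)$, with $y$ increasing through $[y_r,\infty)$;
\item the constant $p$;
\item $p\,(1-\Psi_n^{1,y})/\{1-\Psi_n^{1,y}(t_0)\}$, with $y$ increasing through $(0,\bar y_1]$;
\item $1-\Psi_n^{a,\bar y_a}$, with $a$ increasing from $1$ to $n$.
\end{enumerate}
When $r>n$, use stages 3--5 only. Stage 2 starts where stage 1 ends, and stage 5 starts where stage 4 ends. The constant $p$ is the pointwise limit of stage 2 as $y\to\infty$ and of stage 4 as $y\to0$. We can therefore index the path as $\Psi^{[\lambda]}$, $\lambda\in[0,1]$, so that $\Psi^{[\lambda]}(t)$ is continuous in $\lambda$ for each $t$.

The denominators in stages 2 and 4 are at least $p$. Hence every function on the path has the permitted form with $c\le1$, is covered by Lemma~\ref{lem:comparison}, and equals $p$ at $t_0$. Define
\begin{align*}
 \Lambda_-&=\{\lambda:G_n(t)>\Psi^{[\lambda]}(t)\text{ for some }t<t_0\},\\
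 \Lambda_+&=\{\lambda:G_n(t)>\Psi^{[\lambda]}(t)\text{ for some }t>t_0\}.
\end{align*}
Both sets are open in $[0,1]$. They are disjoint, because $\{G_n>\Psi^{[\lambda]}\}$ is an interval that does not contain $t_0$. We have $0\notin\Lambda_-$: this follows from \eqref{eq:left} when $r\le n$, and from the monotonicity of $G_n$ when $r>n$. Likewise, $1\notin\Lambda_+$ by \eqref{eq:right}.

If the two sets covered $[0,1]$, then $0\in\Lambda_+$ and $1\in\Lambda_-$, so $[0,1]$ would be disconnected. Hence some $\lambda$ belongs to neither set, and $\Psi^{[\lambda]}$ satisfies \eqref{eq:goal}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:single}} \label{app:single}
Two published bounds are needed. Write $m=n+1$, so that $\log s_n=\psi(m)$, where $\psi$ is the digamma function. The first bound \citep[\S5.11(ii)]{olver2010} is
\begin{equation} \label{eq:digamma}
 \frac12<m\{\log m-\psi(m)\}<\frac12+\frac1{12m}.
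\end{equation}
The second concerns the median $\nu_a$ of $A_a$. \citet{berg2006} proved that $a\log(a/\nu_a)$ is strictly decreasing on $(0,\infty)$, with limit $1/3$; see also \citet[Proposition 2.1]{berg2008}. In particular,
\begin{equation} \label{eq:median}
 \log(\nu_a/a)<-\frac1{3a},\qquad a>0 .
\end{equation}

\begin{proof}
Put $b=m-a\ge1$ and $q(\xi)=(a/m)e^{\xi/m}$. Then $q(\xi)<1$ exactly when $\xi<\xi^*$, where $\xi^*=m\log(m/a)\ge m\log\{m/(m-1)\}>1$. Define
\begin{equation*}
 h=m\log(y/a)+m\{\log m-\psi(m)\}.
\end{equation*}
Since $s_{n+1}=e^{1/m}s_n$, we have $y/s_n=q(h)$ and $y/s_{n+1}=q(h-1)$. We shall show that
\begin{equation} \label{eq:claim}
 \Delta_n\ge0\ \text{ if }h\ge\tfrac12,\qquad\Delta_n<0\ \text{ if }h<3-e .
\end{equation}
The proposition follows from this. If $y\ge a$, then $h>1/2$ by \eqref{eq:digamma}. If $y\le\nu_a$, then \eqref{eq:digamma} and \eqref{eq:median}, with $m\ge2$ and $m>a$, give
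\begin{equation*}
 h<-\frac13+\frac12+\frac1{24}=\frac5{24}<3-e .
\end{equation*}
If $y<a$, then $h\to-\infty$ as $n\to\infty$.

If $h\ge\xi^*$, then $\Pr(s_nQ_{a,n}\le y)=1$ and $\Delta_n\ge0$. So assume that $h<\xi^*$. For $\xi<\xi^*$, let $F(\xi)=\Pr\{Q_{a,n+1}\le q(\xi)\}$. With $\mathrm B$ denoting the beta function and $q=q(\xi)$, its derivative is
\begin{equation*}
 R(\xi)=\frac{q^a(1-q)^b}{m\,\mathrm B(a,b+1)} .
\end{equation*}
The usual recurrence for the incomplete beta function, which can be checked by differentiating in $q$, reads $\Pr\{Q_{a,n}\le q(\xi)\}=F(\xi)-R(\xi)$. Therefore
\begin{equation} \label{eq:Delta}
 \Delta_n=F(h)-R(h)-F(h-1)=\int_{h-1}^hR(\xi)\dd\xi-R(h).
\end{equation}
The logarithmic derivative of $R$ is
\begin{equation*}
 \ell(\xi)=\frac am-\frac bm\cdot\frac{q}{1-q}=\frac{a-mq}{m(1-q)} .
\end{equation*}
It vanishes at zero. It is decreasing and concave, because $q/(1-q)=\sum_{i\ge1}q^i$ is increasing and convex in $\xi$.

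Suppose first that $h\ge1/2$. Concavity gives $\ell(\xi)+\ell(-\xi)\le0$ for $0\le\xi\le h$, and integrating gives $R(h)\le R(-h)$. Since $R$ is log-concave, $R\ge R(h)$ throughout $[-h,h]$. This interval contains $[h-1,h]$, so $\Delta_n\ge0$ by \eqref{eq:Delta}.

Suppose next that $h<3-e$. Substituting $a-mq=-(a\xi/m)\int_0^1e^{v\xi/m}\dd v$ into $R'=R\ell$, we obtain
\begin{equation*}
 R'(\xi)=-\xi e^\xi\omega(\xi),\qquad
 \omega(\xi)=\kappa\,\{1-q(\xi)\}^{b-1}\int_0^1e^{-(b-v)\xi/m}\dd v ,
\end{equation*}
where $\kappa>0$ does not depend on $\xi$. Because $b\ge1$, the function $\omega$ is positive and non-increasing on $(-\infty,\xi^*)$. It follows that $R'(\xi)\ge-\xi e^\xi\omega(0)$ for both signs of $\xi$. Integrating by parts in \eqref{eq:Delta},
\begin{align*}
 -\Delta_n=\int_{h-1}^h(\xi-h+1)R'(\xi)\dd\xi
 &\ge\omega(0)\int_{h-1}^h(\xi-h+1)(-\xi e^\xi)\dd\xi\\
 &=\omega(0)\,e^{h-1}(3-e-h)>0 .
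\end{align*}
This proves \eqref{eq:claim}.
\end{proof}

\subsection{Proofs of Propositions \ref{prop:max}--\ref{prop:regions}} \label{app:diagnostics}
\begin{proof}[Proof of Proposition \ref{prop:max}]
The band $I_k=\{z:\varphi_k(z)\le x\}$ has $C_n=\Pr(M_n\le x)$ and $C_\infty=\Pr(M_\infty\le x)$. Apply parts (a) and (b) of Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:mixture}]
For every $\lambda>0$, $\E[\lambda e^{-(\lambda-1)E_1}]=1$. Hence $W_k(A_k)$ is a non-negative martingale with mean one, and Ville's maximal inequality shows that it reaches $1/\alpha$ with probability at most $\alpha$. Each $W_k$ is convex, so the sets $J_k=\{t>0:W_k(t)<1/\alpha\}$ are intervals. They define a band with $C_\infty\ge1-\alpha$, and Corollary~\ref{cor:iff} applies.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:regions}]
Given the covariates, the regional sample sizes are fixed and the exceedance probabilities are iid uniform. The trajectories are then independent, and each leaves the band with probability at most $\alpha$ by Corollary~\ref{cor:iff}. This gives the binomial bound conditionally on the covariates, and hence unconditionally.
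\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\begin{thebibliography}{99}

\bibitem[Anderson(1955)]{anderson1955}
Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \textit{Proceedings of the American Mathematical Society}, 6, 170--176.

\bibitem[Anderson and Samuels(1967)]{anderson1967}
Anderson, T. W., \& Samuels, S. M. (1967). Some inequalities among binomial and Poisson probabilities. \textit{Proceedings of the Fifth Berkeley Symposium on Mathematical Statistics and Probability}, 1, 1--12.

\bibitem[Berg and Pedersen(2006)]{berg2006}
Berg, C., \& Pedersen, H. L. (2006). The Chen--Rubin conjecture in a continuous setting. \textit{Methods and Applications of Analysis}, 13, 63--88.

\bibitem[Berg and Pedersen(2008)]{berg2008}
Berg, C., \& Pedersen, H. L. (2008). Convexity of the median in the gamma distribution. \textit{Arkiv f\"or Matematik}, 46, 1--6. arXiv:math/0609442.

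\bibitem[Chojnacki(2008)]{chojnacki2008}
Chojnacki, W. (2008). Some monotonicity and limit results for the regularised incomplete gamma function. \textit{Annales Polonici Mathematici}, 94, 283--291.

\bibitem[Daniels(1945)]{daniels1945}
Daniels, H. E. (1945). The statistical theory of the strength of bundles of threads. I. \textit{Proceedings of the Royal Society of London A}, 183, 405--435.

\bibitem[Diaconis and Freedman(1987)]{diaconis1987}
Diaconis, P., \& Freedman, D. (1987). A dozen de Finetti-style results in search of a theory. \textit{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 23, 397--423.

\bibitem[D\"umbgen and Wellner(2023)]{dumbgen2023}
D\"umbgen, L., \& Wellner, J. A. (2023). A new approach to tests and confidence bands for distribution functions. \textit{Annals of Statistics}, 51, 260--289.

\bibitem[Ehrhard(1983)]{ehrhard1983}
Ehrhard, A. (1983). Sym\'etrisation dans l'espace de Gauss. \textit{Mathematica Scandinavica}, 53, 281--301.

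\bibitem[Fogarty(2026)]{fogarty2026}
Fogarty, C. B. (2026). Gaussian comparison above the median. arXiv:2607.06874.

\bibitem[Hewitt and Savage(1955)]{hewitt1955}
Hewitt, E., \& Savage, L. J. (1955). Symmetric measures on Cartesian products. \textit{Transactions of the American Mathematical Society}, 80, 470--501.

\bibitem[Hoeffding(1956)]{hoeffding1956}
Hoeffding, W. (1956). On the distribution of the number of successes in independent trials. \textit{Annals of Mathematical Statistics}, 27, 713--721.

\bibitem[Howard et al.(2021)]{howard2021}
Howard, S. R., Ramdas, A., McAuliffe, J., \& Sekhon, J. (2021). Time-uniform, nonparametric, nonasymptotic confidence sequences. \textit{Annals of Statistics}, 49, 1055--1080.

\bibitem[Karlin(1968)]{karlin1968}
Karlin, S. (1968). \textit{Total Positivity}. Stanford University Press.

\bibitem[Katsevich and Ramdas(2020)]{katsevich2020}
Katsevich, E., \& Ramdas, A. (2020). Simultaneous high-probability bounds on the false discovery proportion in structured, regression and online settings. \textit{Annals of Statistics}, 48, 3465--3487.

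\bibitem[Leadbetter et al.(1983)]{leadbetter1983}
Leadbetter, M. R., Lindgren, G., \& Rootz\'en, H. (1983). \textit{Extremes and Related Properties of Random Sequences and Processes}. Springer.

\bibitem[Mackay et al.(2026)]{mackay2026}
Mackay, E., Richards, J., \& Jonathan, P. (2026). Diagnostic tools for extreme value regression models. arXiv:2606.02676.

\bibitem[Massart(1990)]{massart1990}
Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \textit{Annals of Probability}, 18, 1269--1283.

\bibitem[Meah et al.(2024)]{meah2024}
Meah, I., Blanchard, G., \& Roquain, E. (2024). False discovery proportion envelopes with $m$-consistency. \textit{Journal of Machine Learning Research}, 25. arXiv:2306.07819.

\bibitem[Olver et al.(2010)]{olver2010}
Olver, F. W. J., Lozier, D. W., Boisvert, R. F., \& Clark, C. W. (Eds.). (2010). \textit{NIST Handbook of Mathematical Functions}. Cambridge University Press.

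\bibitem[Pinelis(2020)]{pinelis2020}
Pinelis, I. (2020). Monotonicity properties of the Poisson approximation to the binomial distribution. arXiv:2008.01125.

\bibitem[Reiss(1989)]{reiss1989}
Reiss, R.-D. (1989). \textit{Approximate Distributions of Order Statistics}. Springer.

\bibitem[Robbins(1970)]{robbins1970}
Robbins, H. (1970). Statistical methods related to the law of the iterated logarithm. \textit{Annals of Mathematical Statistics}, 41, 1397--1409.

\bibitem[Teicher(1955)]{teicher1955}
Teicher, H. (1955). An inequality on Poisson probabilities. \textit{Annals of Mathematical Statistics}, 26, 147--149.

\bibitem[Weissman(1978)]{weissman1978}
Weissman, I. (1978). Estimation of parameters and large quantiles based on the $k$ largest observations. \textit{Journal of the American Statistical Association}, 73, 812--815.

\end{thebibliography}

\end{document}
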